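\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\stmt}[2]{\par\medskip\noindent\textbf{#1}: {\itshape #2}\par\medskip}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{Blind Spots of Generalized Similarity U:\\
When No Function of the Distance Can Measure Association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Motivation:} Association between complex objects is often measured by turning pairwise distances into similarities. Particular transformations are known to fail outside Euclidean space. It is natural to hope that each association is still picked up by some transformation.

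\noindent\textbf{Results:} We show that this is false in a large class of spaces. Let the space have curvature bounded above, or be the quotient of a Euclidean space or sphere by a compact orthogonal group. Suppose that one tangent cone contains the product of a quadrant and a cone that does not embed isometrically in Hilbert space. Then there are a predictor $G$, carried by finitely many curves, and a balanced binary response $Y$, determined by $G$, such that the distance between two subjects is independent of whether their responses agree. The population value of the generalized similarity U is then zero for every bounded transformation of the distance. With their standard metrics, this applies to phylogenetic trees with at least four leaves (pendant edges included), shapes of at least four landmarks in dimension at least three, unlabelled weighted networks on at least four nodes, and the quadratic Wasserstein space in dimension at least two. All four thresholds are exact. For a product $\R^k\times C$ with a Euclidean cone $C$ we give a complete criterion. Every association is picked up by some transformation exactly when the Laplacian kernel ($k=1$) or the Gaussian kernel ($k\ge2$) is positive definite on $C$.
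\end{abstract}

\section{Introduction}

Biomedical studies now record trees, shapes, networks and images for each subject. Such objects have no natural linear structure, but they usually come with an accepted distance. A common way to study association is to convert distances into similarities, and to ask whether subjects with similar predictors have similar responses. Distance covariance \citep{szekely}, the Hilbert--Schmidt independence criterion with a radial kernel \citep{gretton,sejdinovic} and the generalized similarity U (GSU) of \citet{weilu} all follow this plan. Wei and Lu proposed GSU for general metric spaces, with a free choice of the transformation from distance to similarity. They proved that its population value characterizes independence when both similarities are strongly positive definite. Whether the distances used for complex objects admit any adequate transformation was left open.

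Several results concern one transformation at a time. \citet{lyons} showed that distance covariance characterizes independence exactly in spaces of strong negative type. \citet{feragen} showed that curvature can destroy the positive definiteness of Gaussian and Laplacian kernels. In some normed spaces no nonconstant continuous function of the distance is positive definite \citep{misiewicz,koldobsky09}. The association that is missed in these results depends on the transformation, so they leave room for kernel selection.

There is also evidence in favour of using all transformations together. For discrete laws, and for regular densities on $\R^m$, the distributions of the distances within and between two samples coincide only if the two populations do \citep{maa}. \citet{betken} extended this to more general distances, under conditions on the densities and on the volumes of balls. The only published obstruction that we know is a compact space built by \citet{davies} for a different purpose, on which two distinct probability measures agree on all balls.

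In this paper, we show that all transformations fail simultaneously on the standard spaces of trees, spatial shapes, networks and multivariate distributions, apart from their smallest cases. The failure is caused by a single singular point of the space, and the construction requires no symmetry. Section 2 states the general theorem, an exact criterion for products with a cone, and the consequence for power. Section 3 applies the theorem to specific objects, and Section 4 discusses its limits. The main proofs are in the Appendix.

\section{Blind Spaces for Similarity U}

\subsection{General Setting and Rationale}

All metric spaces are separable and all measures are Borel. Let the predictor $G$ take values in $(\Psi,d)$, let $Y$ be the response, and let $(G_i,Y_i)$ be independent copies of $(G,Y)$. For bounded symmetric similarities $f$ and $h$, write $\tilde f$ and $\tilde h$ for their versions doubly centered under $P_G$ and $P_Y$. GSU and its mean are
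\[
U=\frac1{n(n-1)}\sum_{i\ne j}\tilde f(G_i,G_j)\tilde h(Y_i,Y_j),\qquad
\mu_U=\iint f(g,g')h(y,y')\,d\vartheta(g,y)\,d\vartheta(g',y'),
\]
where $\vartheta=P_{GY}-P_GP_Y$. We call $f$ \emph{distance-based} if $f=\varphi\circ d$ for a bounded Borel function $\varphi$. We do not require $\varphi$ to be monotone or continuous, or $f$ to be positive definite.

A bounded continuous kernel is \emph{strongly positive definite} if its double integral against every nonzero finite signed measure is positive. A metric space is \emph{Hilbertian} if it embeds isometrically in a Hilbert space. We use three known facts.
\begin{enumerate}
\item[(K1)] If $f$ and $h$ are strongly positive definite, then $\mu_U=0$ implies $G\Perp Y$ \citep[Theorem 2]{weilu}.
\item[(K2)] A symmetric kernel $\psi$ vanishing on the diagonal is a squared Hilbert distance if and only if it is negative definite, that is, $\sum w_lw_{l'}\psi(x_l,x_{l'})\le0$ whenever $\sum w_l=0$. This holds if and only if $e^{-s\psi}$ is positive definite for all $s>0$ \citep{schoenberg}.
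\item[(K3)] Gaussian kernels on a separable Hilbert space are strongly positive definite \citep{ziegel}.
\end{enumerate}

\stmt{Definition 1}{A Borel subset of $\Psi$ is blind if it carries a nonzero finite signed measure $\nu$ such that $\iint\varphi(d(x,x'))\,d\nu(x)\,d\nu(x')=0$ for every bounded Borel $\varphi$.}

Such a measure defines a case-control model, which we call the \emph{blind model}. Scale $\nu$ so that $|\nu|$ is a probability measure, draw $G$ from $|\nu|$, and set $Y=(d\nu/d|\nu|)(G)\in\{-1,1\}$. The choice $\varphi=1$ gives $EY=0$. Thus $Y$ is balanced and is a function of $G$. Yet $E\{\varphi(d(G_1,G_2))Y_1Y_2\}=0$ for all $\varphi$, which says that
\begin{equation}\label{eq:blind}
d(G_1,G_2)\ \Perp\ 1_{\{Y_1=Y_2\}}.
\end{equation}
Every centered response similarity $\tilde h(y,y')$ is here a multiple of $yy'$. Hence $\mu_U=E(f\tilde h)=0$ for every distance-based $f$ and every $h$.

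\subsection{A Motivating Model}

For finite signed measures on $\Psi$, put
\[
[\nu,\nu'](\xi)=\iint\cos\{\xi\,d(x,x')\}\,d\nu(x)\,d\nu'(x'),\qquad \xi\in\R.
\]
The cosine transform determines a finite measure on $[0,\infty)$, so Definition 1 asks for $\nu\neq0$ with $[\nu,\nu]\equiv0$.

If $\mu$ lives on an isometric copy of an interval, then $[\mu,\mu]=|\hat\mu|^2$, where $\hat\mu(\xi)=\int e^{-i\xi t}d\mu(t)$. Suppose that another measure $\zeta$ has $[\zeta,\zeta]<0$ at every nonzero frequency, and that $[\mu,\zeta]=0$ for every $\mu$ on the interval. We could then try to solve $|\hat\mu|^2=-[\zeta,\zeta]$ and take $\nu=\mu+\zeta$.

We shall find such a $\zeta$ on finitely many rays of a cone. By a (Euclidean) \emph{cone} we mean a union of rays $\{sv:s\ge0\}$ from an apex, with
\[
d(sv,tv')^2=s^2+t^2-2st\cos\theta(v,v').
\]
In a product of spaces, squared distances add, so a product of cones is a cone. A curved space only resembles a cone near a point. The cross term $[\mu,\zeta]$ then no longer vanishes, and $\mu$ must solve a nonlinear equation at all scales at once.

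\subsection{Cancelling Angles}

The two properties required of $\zeta$ follow from conditions on finitely many angles. Define
\[
\Lambda_\lambda(\theta)=\lambda^{-2}\arcsin^2\{\lambda\cos(\theta/2)\}\quad(0<\lambda\le1),\qquad \Lambda_0(\theta)=\cos^2(\theta/2).
\]

\stmt{Definition 2}{Let $(\theta_{ij})_{0\le i,j\le N}$ be symmetric, with $\theta_{ii}=0$, with $0<\theta_{ij}<\pi$ for $i\ne j$, and with $\theta_{0j}<\pi/2$. The array is cancelling if there are real weights $\rho_1,\dots,\rho_N$ such that
\begin{equation}\label{eq:cancel}
\sum_{j\ge1:\,\theta_{0j}=\phi}\rho_j=0\ \text{ for every }\phi,\qquad
\sum_{i,j\ge1}\rho_i\rho_j\Lambda_\lambda(\theta_{ij})<0\ \text{ for every }\lambda\in[0,1].
\end{equation}}

An \emph{$\eta$-fan} with angles $(\theta_{ij})$ consists of isometric embeddings $\gamma_0,\dots,\gamma_N:[0,a]\to\Psi$ with a common starting point, such that $d_{ij}(s,t)=d(\gamma_i(s),\gamma_j(t))$ satisfies
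\begin{enumerate}
\item[(F1)] for each $t$, the functions $s\mapsto d_{ij}(s,t)$ and $s\mapsto d_{ij}(s,t)^2-s^2/2$ are convex;
\item[(F2)] $|d_{ij}(s,t)^2-(s^2+t^2-2st\cos\theta_{ij})|\le\eta st$ for all $s,t$.
\end{enumerate}
These conditions are approximate, but they force an exact identity. This is Theorem 3, proved in Appendix A.

\stmt{Theorem 3}{For every cancelling array there is $\eta>0$ with the following property. In any metric space, the union of an $\eta$-fan with these angles is blind. The measure $\nu$ can be chosen to have an integrable density along each segment.}

\subsection{Singular Points}

Fans occur in two large classes of spaces. The first consists of the CAT($\kappa$) spaces, whose curvature is bounded above by $\kappa$. Their tangent cone at $p$ is the cone over the completed space of geodesic directions at $p$ \citep[Chapter II.3]{bh}.

The second consists of the \emph{orbit spaces} $\R^m/H$ and $S^{m-1}/H$, where $H$ is a compact subgroup of $O(m)$. The distance between orbits is the least Euclidean or spherical distance between their points. The tangent cone at the orbit of $p$ is $N_p/H_p$. Here $H_p$ is the stabilizer of $p$, and $N_p$ is the normal space of the orbit in $\R^m$ or $S^{m-1}$.

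Appendix B shows that two flat directions turn any departure from Hilbert geometry into a cancelling array. This gives our main result. Write $\R_+=[0,\infty)$.

\stmt{Theorem 4}{Let $p$ be a point of a CAT($\kappa$) space or of an orbit space. Suppose that the tangent cone at $p$ has a subcone isometric, apex to apex, to $\R_+^2\times C$, where the cone $C$ is not Hilbertian. Then every neighbourhood of $p$ contains a compact blind set. The same holds at the apex of any cone with such a subcone.}

Since the blind set is compact, the conclusion also covers $\varphi(r)=-r$ and $\varphi(r)=-r^2$. In particular, the distance covariance of the blind model is zero.

\subsection{Laplacian and Gaussian Similarity}

Near a singular stratum, many object spaces are modelled on $\R^k\times C$. For these products we can say exactly when distances suffice. The answer involves the two kernels most often used with GSU, and is proved in Appendix C.

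\stmt{Theorem 5}{Let $C$ be a cone with metric $d_C$.
\begin{enumerate}
\item[(a)] $\R\times C$ is blind if and only if $e^{-d_C}$ is not positive definite on $C$.
\item[(b)] For $k\ge2$, $\R^k\times C$ is blind if and only if $e^{-d_C^2}$ is not positive definite on $C$.
\end{enumerate}
Suppose that $G$ takes values in one of these products that is not blind, and that $Y$ is any response with a strongly positive definite similarity $h$. If $\mu_U=0$ for every distance-based $f$, then $G\Perp Y$.}

For example, let $C$ be the \emph{tripod}, made of three rays at mutual angles $\pi$. It embeds isometrically in $\ell_1^3$, so its Laplacian kernel is positive definite. It is not Hilbertian, since three unit vectors cannot be pairwise opposite. Thus $\R^2\times C$ is blind and $\R\times C$ is not. Both spaces are CAT(0), so the two flat directions in Theorem 4 cannot be reduced to one.

\subsection{Power}

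The GSU test rejects when $nU$ exceeds a critical value $q$. The power and sample size formulas of \citet{weilu} require $\mu_U>0$. In a blind model no distance-based similarity meets this requirement, and the test is inconsistent.

\stmt{Theorem 6}{In a blind model, fix any distance-based $f$, any $h$, and any $q\ge0$. Then $\limsup_nP(nU>q)<1$. If $U$ is nondegenerate, then $P(nU>q)\to1/2$.}

To see this, note that $U$ has a bounded kernel with mean zero, and apply the limit theorems for U statistics \citep[Section 5.5]{serfling}. In the nondegenerate case $\sqrt n\,U$ has a nondegenerate centered normal limit. Otherwise, either $U=0$ almost surely, or $nU$ converges in law to a nonzero series $\sum_ja_j(\chi^2_{1,j}-1)$. This series has mean zero, so it is negative with positive probability.

\section{Similarity U for Trees, Shapes, Networks and Distributions}

\subsection{Settings for Object Data}

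We consider five spaces.
\begin{itemize}
\item \emph{Trees}: unrooted trees with $k$ labelled leaves and the geodesic distance of \citet{bhv}. This space is CAT(0), with or without pendant edge lengths.
\item \emph{Shapes}: the space of \citet{kendall} for $k\ge3$ landmarks in $\R^m$, $m\ge2$. It is the unit sphere of $\R^{m\times(k-1)}$ modulo $SO(m)$. The full and partial Procrustes distances are increasing functions of its distance, so they are also covered.
\item \emph{Networks}: unlabelled weighted networks on $k$ nodes, that is, vectors of nonnegative edge weights modulo relabelling of the nodes \citep{kolaczyk}.
\item \emph{Distributions}: probability measures on $[0,1]^m$, such as normalized images, with the Wasserstein distance $W_2$.
\item \emph{Covariance matrices}: positive definite $m\times m$ matrices with the Bures--Wasserstein distance. They form the full-rank part of $\R^{m\times m}/O(m)$ \citep{bhatia}.
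\end{itemize}

\stmt{Corollary 7}{
\begin{enumerate}
\item[(a)] Tree space with pendant edge lengths is blind if and only if $k\ge4$. Without pendant lengths it is blind for $k\ge6$. In both cases $G$ can be a fully resolved tree almost surely.
\item[(b)] Shape space is blind if and only if $m\ge3$ and $k\ge4$.
\item[(c)] Network space is blind if and only if $k\ge4$.
\item[(d)] The space of distributions is blind if and only if $m\ge2$.
\item[(e)] The space of covariance matrices is blind for $m\ge3$.
\end{enumerate}
Each space in (a)--(d) that is stated not to be blind has a strongly positive definite distance-based similarity.}

\subsection{Tangent Cones and Similarity Measurement}

We prove the corollary by computing tangent cones. Besides the tripod, we need the cone $\R^2/\pm$, in which $\cos\theta(v,v')=|\langle v,v'\rangle|$. For the directions $0,\pi/4,\pi/2,3\pi/4$ and weights $1,-1,1,-1$, the quadratic form of the matrix $(\cos\theta)$ equals $4-4\sqrt2<0$. Hence this cone is not Hilbertian. For the positive statements we use (K3). If an increasing continuous function $\beta$ makes $\beta\circ d$ a Hilbertian metric, then $e^{-\beta(d)^2}$ is strongly positive definite.

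\emph{Trees.} Take a tree with positive edge lengths, one vertex of degree four, and all other interior vertices of degree three. That vertex can be resolved in three ways. The tangent cone is therefore $\R^{2k-4}$ times the tripod, or $\R^{k-4}$ times the tripod without pendant lengths. Theorem 4 applies. By the remark at the end of Appendix B, all segments of the fan may be directed into fully resolved trees. For $k\le3$ the space is a Euclidean orthant.

\emph{Shapes.} Let $p$ be the matrix whose only nonzero entry is a $1$ in position $(1,1)$. Then $N_p$ consists of the matrices with zero first column, and
\[
N_p/H_p=\R^{k-2}\times\{\R^{(m-1)\times(k-2)}/SO(m-1)\}.
\]
For $m\ge3$, matrices that vanish outside one fixed row form a copy of $\R^{k-2}/\pm$ in the second factor. Theorem 4 therefore applies when $k\ge4$. For $m=2$, a shape is a complex unit vector $z$ up to phase, and $\|zz^*-z'z'^*\|^2=2\sin^2d$ in the Frobenius norm. For $k=3$ and $m\ge3$, the space is a hemisphere of radius $1/2$, whose chordal distance is $\sin d$. In both cases $\sin d$ is Hilbertian.

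\emph{Networks.} Let $k\ge4$. Choose positive weights that are invariant under the exchange of nodes 1 and 2, and otherwise distinct. The stabilizer is generated by this exchange, whose $-1$ eigenspace has dimension $k-2$. The tangent cone is $\R^{l}\times(\R^{k-2}/\pm)$ with $l=\binom k2-k+2\ge4$, and Theorem 4 applies. For $k\le3$, sorting the edge weights is an isometry into Euclidean space.

\emph{Distributions.} For the measures $\frac12(\delta_{x+y}+\delta_{x-y})$ we have $W_2^2=|x-x'|^2+\min_\pm|y\pm y'|^2$. The space thus contains a neighbourhood of the apex of $\R^m\times(\R^m/\pm)$, and is blind for $m\ge2$. For $m=1$, the quantile function is an isometry into $L^2[0,1]$.

\emph{Covariance matrices.} With $p$ as for shapes, the tangent cone of $\R^{m\times m}/O(m)$ is $\R^m\times\{\R^{(m-1)\times(m-1)}/O(m-1)\}$. The second factor contains $\R^2/\pm$ when $m\ge3$. For almost every $v\in N_p$, the matrix $p+sv$ is invertible for small $s>0$. By the same remark, $\nu$ can be carried by matrices of full rank. This completes the proof of Corollary 7.

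\section{Discussion}

In the four families with exact thresholds, there are only two possibilities. Either one distance-based similarity already measures every association, or one association has zero signal for all of them. In the second case the guiding intuition of similarity tests fails in the strong form (\ref{eq:blind}). Changing the bandwidth or selecting among kernels cannot restore a nonzero $\mu_U$.

The results have four limits. First, the laws in Theorems 3 and 4 are carried by finitely many curves. They rule out a general guarantee, but do not contradict guarantees for regular densities. Second, (\ref{eq:blind}) equates the between-group distance law with the \emph{pooled} within-group law, which is the comparison that GSU makes. We do not claim that the two within-group laws agree. Third, Theorem 6 concerns the one-sided test with a fixed similarity and population centering. It does not cover shrinking bandwidths, or two-sided tests that react to an increase in variance. Fourth, we have not decided the case of five-leaf trees without pendant lengths, or that of $2\times2$ covariance matrices.

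A guarantee can be restored by using more than the distance within a pair. For a dense sequence $(x_j)$, the map $x\mapsto(2^{-j}\min\{1,d(x,x_j)\})_j$ embeds $\Psi$ homeomorphically in Hilbert space, and (K3) then supplies a strongly positive definite similarity; see \citet{ziegel} for constructions of this kind. Methods based on distance profiles \citep{wang,tan} also use distances to reference points. Our results show that on blind spaces, a similarity must use some such additional information if $\mu_U$ is to characterize independence.

\begin{thebibliography}{99}\small
\bibitem[Betken et al.(2025)]{betken} Betken, A., Marjanovic, A. and Proksch, K. (2025). Extending characterizations of multivariate laws via distance distributions. arXiv:2511.04870.
\bibitem[Bhatia et al.(2019)]{bhatia} Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37, 165--191.
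\bibitem[Billera et al.(2001)]{bhv} Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. \emph{Adv. Appl. Math.} 27, 733--767.
\bibitem[Boas and Kac(1945)]{boaskac} Boas, R. P. and Kac, M. (1945). Inequalities for Fourier transforms of positive functions. \emph{Duke Math. J.} 12, 189--206.
\bibitem[Bridson and Haefliger(1999)]{bh} Bridson, M. R. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.
\bibitem[Davies(1971)]{davies} Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. \emph{Mathematika} 18, 157--160.
\bibitem[Feragen et al.(2015)]{feragen} Feragen, A., Lauze, F. and Hauberg, S. (2015). Geodesic exponential kernels: when curvature and linearity conflict. \emph{Proc. CVPR}, 3032--3042.
\bibitem[Gretton et al.(2005)]{gretton} Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. \emph{Proc. ALT}, 63--77.
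\bibitem[Kalton et al.(2007)]{kkyy} Kalton, N. J., Koldobsky, A., Yaskin, V. and Yaskina, M. (2007). The geometry of $L_0$. \emph{Canad. J. Math.} 59, 1029--1049.
\bibitem[Kendall(1984)]{kendall} Kendall, D. G. (1984). Shape manifolds, Procrustean metrics, and complex projective spaces. \emph{Bull. London Math. Soc.} 16, 81--121.
\bibitem[Kolaczyk et al.(2020)]{kolaczyk} Kolaczyk, E. D., Lin, L., Rosenberg, S., Walters, J. and Xu, J. (2020). Averages of unlabeled networks: geometric characterization and asymptotic behavior. \emph{Ann. Statist.} 48, 514--538.
\bibitem[Koldobsky(1998)]{koldobsky98} Koldobsky, A. (1998). Second derivative test for intersection bodies. \emph{Adv. Math.} 136, 15--25.
\bibitem[Koldobsky(2009)]{koldobsky09} Koldobsky, A. (2009). Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433.
\bibitem[Lyons(2013)]{lyons} Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.
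\bibitem[Maa et al.(1996)]{maa} Maa, J.-F., Pearl, D. K. and Bartoszy\'nski, R. (1996). Reducing multidimensional two-sample data to one-dimensional interpoint comparisons. \emph{Ann. Statist.} 24, 1069--1074.
\bibitem[Misiewicz(1989)]{misiewicz} Misiewicz, J. (1989). Positive definite functions on $\ell_\infty$. \emph{Statist. Probab. Lett.} 8, 255--260.
\bibitem[Schoenberg(1938)]{schoenberg} Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44, 522--536.
\bibitem[Sejdinovic et al.(2013)]{sejdinovic} Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.} 41, 2263--2291.
\bibitem[Serfling(1980)]{serfling} Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley.
\bibitem[Sz\'ekely et al.(2007)]{szekely} Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.
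\bibitem[Tan et al.(2026)]{tan} Tan, W., Li, B. and Xue, L. (2026). Distance profile embedding for independence and conditional independence testing of random objects. arXiv:2607.28981.
\bibitem[Wang et al.(2021)]{wang} Wang, X., Zhu, J., Pan, W., Zhu, J. and Zhang, H. (2021). Nonparametric statistical inference via metric distribution function in metric spaces. arXiv:2107.07317.
\bibitem[Wei and Lu(2018)]{weilu} Wei, C. and Lu, Q. (2018). Generalized similarity U: a non-parametric test of association based on similarity. arXiv:1801.01220.
\bibitem[Ziegel et al.(2024)]{ziegel} Ziegel, J., Ginsbourger, D. and D\"umbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. \emph{Bernoulli} 30, 1441--1457.
\end{thebibliography}

\section*{Appendix}

\subsection*{Appendix A: Proof of Theorem 3}

\paragraph{Notation.}
In this appendix $\omega,r,r',R$ range over the integer powers of 2. Fix a smooth even $\chi\ge0$, supported in $\{1/2\le|\xi|\le2\}$, such that the functions $\chi_\omega(\xi)=\chi(\xi/\omega)$ sum to 1 for $\xi\ne0$. For a function $E$ of $\xi$, let $|E|_\omega$ be the $L^1$ norm of the inverse Fourier transform of $\chi_\omega E$. Let $\M$ be the space of continuous functions on $\R\setminus\{0\}$ with $\|E\|=\sup_\omega|E|_\omega<\infty$. It is complete and $\|E_1E_2\|\le3\|E_1\|\|E_2\|$, so it is a unital Banach algebra under an equivalent norm. Rescaling, Cauchy--Schwarz and Plancherel give
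\begin{equation}\label{eq:sob}
\sup|E|\lesssim\|E\|\lesssim\sup(|E|+|\xi E'|).
\end{equation}

Write $\V(v)$ for the total variation on $\R$ of a function $v$. If $E$ is the Fourier or cosine transform of a measure $\sigma$, then $|E|_\omega\lesssim|\sigma|(\R)$. If $\sigma$ has density $v$, integration by parts also gives $|E|_\omega\lesssim\V(v)/\omega$. Finally, $|\xi\sin(\xi x)|_\omega\lesssim\min(\omega,\omega^2x)$ for $x\ge0$, and integrating in $x$ gives
\begin{equation}\label{eq:lip}
|\cos(\xi x)-\cos(\xi x')|_\omega\lesssim|x-x'|\min\{\omega,\omega^2(x+x')\},\qquad x,x'\ge0.
\end{equation}

For $0<\eps\le1/8$, put
\[
g(s)=s^{\eps-1}e^{-s}1_{\{s>0\}},\qquad w(\xi)=i\xi(1+i\xi)^{-1-\eps},\qquad W=|w|^2=\xi^2(1+\xi^2)^{-1-\eps}.
\]
Applying (\ref{eq:sob}) on each dyadic block, we get
\begin{equation}\label{eq:weights}
\|E/w\|\asymp\sup_\omega\frac{|E|_\omega}{\min(\omega,\omega^{-\eps})},\qquad
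\|E/W\|\asymp\sup_\omega\frac{|E|_\omega}{\min(\omega^2,\omega^{-2\eps})}.
\end{equation}

\paragraph{Step 1: the exact cone.}
We describe a measure on the fan by its densities along the segments. Let $[\cdot,\cdot]_0$ be the bracket computed with
\[
d^0_{ij}(s,t)=(s^2+t^2-2st\cos\theta_{ij})^{1/2}
\]
in place of $d_{ij}$. It is also defined for densities on whole half-lines, and $d^0_{ij}$ satisfies (F1). Let $\zeta_\infty$ have density $\rho_jg$ on the $j$th half-line, $1\le j\le N$, and put $S=-[\zeta_\infty,\zeta_\infty]_0$.

\stmt{Lemma A1}{If $\eps$ is small enough, then $S(\xi)>0$ for $\xi\ne0$, and both $\log(S/W)$ and $W/S$ belong to $\M$.}

\pf Substitute $(s,t)=(zu,z(1-u))$ with $z>0$ and $0<u<1$. Then $d^0_{ij}=zD_{ij}$, where $D_{ij}^2=1-4u(1-u)\cos^2(\theta_{ij}/2)$. Let $k(x)=\mathrm{Re}\,(1-ix)^{-2\eps}$. Integrating in $z$ and using $\sum\rho_j=0$, we find
\[
S(\xi)=-\Gamma(2\eps)\sum_{i,j}\rho_i\rho_j\int_0^1\{k(\xi D_{ij})-k(\xi)\}\{u(1-u)\}^{\eps-1}du.
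\]
We have $k(\xi D)-k(\xi)=\xi^2\int_{D^2}^1m(\xi\sqrt x)\,dx$, where
\[
m(x)=-\frac{k'(x)}{2x}=\eps(1+x^2)^{-1-\eps}\,\frac{\sin\{(1+2\eps)\arctan x\}}{\sin(\arctan x)}.
\]
The last ratio is $1+O(\eps)$ uniformly in $x$. With $\lambda^2=\xi^2/(1+\xi^2)$, it follows that
\[
\frac{S(\xi)}{\eps\Gamma(2\eps)W(\xi)}=-\sum_{i,j}\rho_i\rho_j\{1+O(\eps)\}I_{ij}(\eps,\lambda),
\]
where
\[
I_{ij}(\eps,\lambda)=\int_0^1\int_{D_{ij}^2}^1\frac{\{u(1-u)\}^{\eps-1}}{(1-\lambda^2+\lambda^2x)^{1+\eps}}\,dx\,du.
\]
The integrand is at most $x^{-9/8}/\{u(1-u)\}$, which is integrable over $(1-2u)^2\le x\le1$. Hence $I_{ij}$ is continuous on $[0,1/8]\times[0,1]$. For $0\le b\le1$,
\[
-\int_0^1\frac{\log\{1-4b^2u(1-u)\}}{u(1-u)}\,du=\sum_{l\ge1}\frac{2(2b)^{2l}}{l^2\binom{2l}{l}}=4\arcsin^2b,
\]
so $I_{ij}(0,\lambda)=4\Lambda_\lambda(\theta_{ij})$. By (\ref{eq:cancel}) and compactness, $S/W$ lies between two positive constants once $\eps$ is small. Since $|xm'(x)|\lesssim(1+x^2)^{-1-\eps}$, the same domination gives $|\xi S'|\lesssim W$. Now apply (\ref{eq:sob}). \done

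We fix such an $\eps$. From here on, implied constants may depend on $\eps$, the angles and the weights, but not on $R$, $\eta$ or the fan.

\paragraph{Step 2: smoothing along a segment.}
Convexity makes the distribution of a distance regular enough for our purpose.

\stmt{Lemma A2}{Let $D\ge0$ be 1-Lipschitz on $[0,L]$, and let $D$ and $D^2-s^2/2$ be convex. Let $v$ be supported in $[0,L]$, with $\|v\|_1+r\V(v)\le1$. Suppose that $D(0)\le Kr$, or that $|D'|\ge1/K$ almost everywhere on the support of $v$. Then
\[
\Big|\int\cos\{\xi D(s)\}v(s)\,ds\Big|_\omega\lesssim_K(\omega r)^{-1/2}.
\]}

\pf Put $\tau=(\omega r)^{-1/2}$. We may assume $\tau<\min(1/4,1/K)$, since otherwise $\|v\|_1\le1$ suffices. Let $J$ be the interval where the right derivative satisfies $|D'|\le\tau$, and let $\ell$ be its length. Under the second hypothesis, $J$ contributes nothing. Under the first, suppose $\ell>0$. The closure of $J$ contains a minimizer of $D$, so $D\le Kr+\tau\ell$ on $J$. The function $(D^2)'=2DD'$ increases by at least $\ell$ across $J$. Thus $\ell\le4\tau(Kr+\tau\ell)$, and so $\ell\le6Kr\tau$. Since $\sup|v|\le1/r$, the contribution of $J$ is $O(K\tau)$.

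On each of the two remaining intervals, $D$ is strictly monotone, and $1/|D'|$ is monotone and at most $1/\tau$. The image of $v\,ds$ under $D$ therefore has a density of total variation at most $3/(r\tau)$. Its contribution is $O(1/(\omega r\tau))=O(\tau)$. \done

\paragraph{Step 3: comparison with the cone.}
Let $c_0=\min_{j\ge1}\cos\theta_{0j}>0$. For $R\ge1$, put $L=4R/c_0$. Multiplying the metric by a constant preserves (F1), (F2) and blindness, so we may assume $a=L$.

Let $\zeta_r$ have density $\rho_jg\chi_r$ on the $j$th half-line, and let $\zeta=\sum_{r\le R}\zeta_r$. Then $\zeta$ is a measure on the fan, supported where $s\le2R$. We take $\eta\le c_0$. For $t\le L$ and $s\le2R$, condition (F2) gives $d_{0j}(t,s)^2\le t^2+s^2-c_0st\le L^2$. Consequently,
\begin{equation}\label{eq:diam}
\text{the union of $\gamma_0$ and the support of $\zeta$ has diameter $L$.}
\end{equation}

Let $\X$ consist of the real $\mu\in L^1[0,L]$ with $\|\mu\|_\X=\|\hat\mu/w\|<\infty$, regarded as measures on $\gamma_0$. Summing over $\omega$ in (\ref{eq:weights}) shows that $\|\mu\|_1\lesssim\|\mu\|_\X$. Hence $\X$ is a Banach space.

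\stmt{Lemma A3}{For any $\delta>0$ we can choose $R$, and then $\eta$, so that every $\eta$-fan satisfies
\[
\|([\zeta,\zeta]+S)/S\|\le\delta,\qquad\|2[\mu,\zeta]/S\|\le\delta\|\mu\|_\X\quad(\mu\in\X).
\]}

\pf By Lemma A1 we may replace the denominators $S$ by $W$, and use (\ref{eq:weights}). Let $\|\mu\|_\X\le1$. Let $\mu_r$ be the restriction to $[0,L]$ of the function whose transform is $\chi_{1/r}\hat\mu$. Then $\mu=\sum_r\mu_r$ in $L^1$. Bernstein's inequality and a direct calculation give, respectively,
\[
\|\mu_r\|_1+r\V(\mu_r)\lesssim r^\eps,\qquad\|g\chi_r\|_1+r\V(g\chi_r)\lesssim r^\eps e^{-r/4}.
\]
Let $\nu'$ be $\mu_{r'}$ or $\zeta_{r'}$, and let $\bar r=\max(r,r')$. We claim that
\begin{equation}\label{eq:pair}
|[\nu',\zeta_r]|_\omega\lesssim(rr')^\eps(\omega\bar r)^{-1/2}
\end{equation}
for pieces that lie on the fan, and that the same holds for $[\cdot,\cdot]_0$ and all pieces. When $\nu'=\zeta_{r'}$, the right side may be multiplied by $e^{-\bar r/4}$.

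To prove this, integrate first along the piece of scale $\bar r$, holding the other point fixed, and apply Lemma A2. In that lemma, $D(0)$ is the distance of the fixed point from the starting point of the fan. If the fixed point belongs to a piece of $\zeta_\infty$, then $D(0)\le2\bar r$. Otherwise it is $\gamma_0(t)$, we have $\bar r=r$, and we integrate along $\gamma_j$ over $s\le2r$. Fix a large $K$. If $t\le Kr$, the first hypothesis of the lemma holds. If $t>Kr$, then (F2) gives $D(s)=t-s\cos\theta_{0j}+O(\eta s+s^2/t)$ for $s\le4r$. By convexity, for $s\le2r$,
\[
D'(s)\le\frac{D(4r)-D(2r)}{2r}\le-c_0+O(\eta+1/K)\le-c_0/2,
\]
provided that $K$ is large and $\eta$ is small. The second hypothesis then holds. This proves (\ref{eq:pair}).

Next consider the truncation. The function $-(S+[\zeta,\zeta]_0)$ is the sum of $[\zeta_{r'},\zeta_r]_0$ over $\bar r>R$. For $\omega\ge1$ we use (\ref{eq:pair}). For $\omega<1$ we use (\ref{eq:lip}) with $x'=0$, since each $\zeta_r$ has total mass zero. Together these give
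\[
\|(S+[\zeta,\zeta]_0)/W\|\lesssim e^{-R/8}.
\]
We fix $R$ to make this as small as required.

Finally, let $\Delta=[\cdot,\cdot]-[\cdot,\cdot]_0$. The first condition in (\ref{eq:cancel}) gives $[\mu,\zeta]_0=0$, so it remains to bound $\Delta(\zeta,\zeta)$ and $\Delta(\mu,\zeta)$. For $i\ne j$ we have $d^0_{ij}\ge(s+t)\sin(\theta_{ij}/2)$, and $d_{ii}=d^0_{ii}$. Hence (F2) implies $|d_{ij}-d^0_{ij}|\lesssim\eta\min(s,t)$. By (\ref{eq:lip}) and (\ref{eq:pair}),
\[
|\Delta(\nu',\zeta_r)|_\omega\lesssim(rr')^\eps\min\{\eta\omega\bar r,(\omega\bar r)^{-1/2}\}.
\]
Sum first over the smaller scale, and then over the dyadic number $x=\omega\bar r$. This gives
\[
|\Delta(\zeta,\zeta)|_\omega+|\Delta(\mu,\zeta)|_\omega
\lesssim\omega^{-2\eps}\sum_xx^{2\eps}\min(\eta x,x^{-1/2})\lesssim\eta^{1/6}\omega^{-2\eps}.
\]
For $\omega<1$, (\ref{eq:lip}) bounds the same quantity by a constant times $\eta L^2\omega^2$. Choosing $\eta$ small completes the proof. \done

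\paragraph{Step 4: a square root supported on the segment.}
The next lemma is a version, for the algebra $\M$, of the classical factorization of Fej\'er--Riesz type \citep{boaskac}.

\stmt{Lemma A4}{There is a bounded real-linear map $T$ from the real even elements of $\M$ into $\M$ with the following properties. The function $we^{Tv}$ is the transform of a real $\mu\in L^1[0,\infty)$, and $|\hat\mu|^2=We^v$. If $We^v$ is the transform of a finite measure on $[-L,L]$, then $\mu$ is supported in $[0,L]$.}

\pf Let $\|v\|\le1$, and let $v_\omega$ have transform $\chi_\omega v$. This function is real and even, and $\V(v_\omega)\lesssim\omega$. It is the derivative of a smooth odd function $V_\omega$ with $\|V_\omega\|_1\lesssim1/\omega$. Put $v_\omega^+=v_\omega1_{(0,\infty)}$. Then $\V(v_\omega^+)\lesssim\omega$. Because $V_\omega(0)=0$, we also have $v_\omega^+=(V_\omega1_{(0,\infty)})'$. Therefore
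\[
|\widehat{v_\omega^+}|_{\omega'}\lesssim\min(\omega/\omega',\omega'/\omega).
\]
The sums $T_lv=\sum_{2^{-l}\le\omega\le2^l}\widehat{v_\omega^+}$ are thus uniformly bounded in $\M$, and they converge on each dyadic block. Let $Tv$ be their limit. We have $2\,\mathrm{Re}\,Tv=v$ and $Tv(-\xi)=\overline{Tv(\xi)}$. By (\ref{eq:weights}), the dyadic blocks of $we^{Tv}$ are summable. Hence it is the transform of a real $\mu\in L^1(\R)$, and $|\hat\mu|^2=We^v$.

The functions $w$ and $e^{\pm T_lv}$ are transforms of finite measures on $[0,\infty)$. Bounded convergence shows that $\mu$ is supported in $[0,\infty)$.

Now suppose that $\Sigma=We^v$ is the transform of a finite measure on $[-L,L]$. Since $\Sigma(0)=0$, the function $\Sigma/\xi$ is the transform of a bounded function on $[-L,L]$. In the sense of distributions,
\[
\hat\mu=\Sigma\big/\overline{\hat\mu}=\lim_{l\to\infty}\ \frac{\Sigma}{-i\xi}\,(1-i\xi)^2\,(1-i\xi)^{\eps-1}\,\overline{e^{-T_lv}}.
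\]
The second factor corresponds to a differential operator. The last two are transforms of finite measures on $(-\infty,0]$. So $\mu$ is also supported in $(-\infty,L]$. \done

\paragraph{Step 5: the fixed point.}
For small real even $E\in\M$, define
\[
\Theta(E)=\exp T\{\log(S/W)+\log(1+E)\}.
\]
The exponential and $\log(1+E)$ are given by power series in the Banach algebra. Hence $\Theta$ is Lipschitz near 0. It does not depend on $R$ or on the fan. Let $B=\|\Theta(0)\|+1$. For $\mu\in\X$, define $E_\mu$ by
\[
-[\zeta,\zeta]-2[\mu,\zeta]=S(1+E_\mu).
\]
Lemma A3 gives $\|E_\mu\|\le\delta(1+\|\mu\|_\X)$ and $\|E_\mu-E_{\mu'}\|\le\delta\|\mu-\mu'\|_\X$. By (\ref{eq:diam}), the left side is the transform of an even measure on $[-L,L]$.

Take $\delta$ small and let $\|\mu\|_\X\le B$. By Lemma A4, $w\Theta(E_\mu)$ is the transform of some $\mu^*\in\X$. If $\delta$ is small enough, then $\mu\mapsto\mu^*$ is a contraction of the closed ball of radius $B$ into itself. Its fixed point satisfies
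\[
[\mu,\mu]=|\hat\mu|^2=S(1+E_\mu)=-[\zeta,\zeta]-2[\mu,\zeta].
\]
Thus $\nu=\mu+\zeta$ has $[\nu,\nu]\equiv0$. For small $\eta$, (F2) shows that the segments meet only at their starting point. Some $\rho_j$ is nonzero, so $\nu\ne0$. \done

\subsection*{Appendix B: Proof of Theorem 4}

\paragraph{Step 1: a cancelling array in $\R_+^2\times C$.}
The idea is that a second-order term in a small transverse perturbation determines the sign. A related idea underlies the second derivative test of \citet{koldobsky98} for normed spaces.

By (K2), there are finitely many distinct $c_l\in C$ and weights $w_l$ with
\[
\sum_lw_l=0,\qquad A=\sum_{l,l'}w_lw_{l'}d_C(c_l,c_{l'})^2>0.
\]
For small $\tau>0$, let $u_l$ be the unit vector on the ray through $(1,\tau c_l)$ in $\R_+\times C$. Let $b_{ll'}=\sin^2\{\theta(u_l,u_{l'})/2\}$. The points $(1,\tau c_l)$ have norms $n_l=1+O(\tau^2)$, and
\[
\tau^2d_C(c_l,c_{l'})^2=(n_l-n_{l'})^2+4n_ln_{l'}b_{ll'}.
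\]
Hence $b_{ll'}=\tau^2d_C(c_l,c_{l'})^2/4+O(\tau^4)$.

In $\R_+\times(\R_+\times C)$, let $v_0$ be the unit vector of the first factor. For $\phi\in[\pi/6,\pi/3]$, let $v(\phi,l)=(\cos\phi,\ \sin\phi\,u_l)$. Its angle with $v_0$ is $\phi$, whatever $l$ is. The angle $\theta$ between $v(\phi,l)$ and $v(\phi',l')$ satisfies
\begin{equation}\label{eq:y}
y:=\sin^2(\theta/2)=\sin^2\{(\phi-\phi')/2\}+b\sin\phi\sin\phi',\qquad b=b_{ll'}.
\end{equation}
For $0\le b\le1$, let $M(b)$ be the integral of $\Lambda_\lambda(\theta)$ over $(\phi,\phi')\in[\pi/6,\pi/3]^2$, with $\theta$ defined by (\ref{eq:y}).

Put $\sigma=1-\lambda^2$ and $z=\lambda\sqrt{1-y}$. Then
\[
-\partial_y\Lambda_\lambda=\frac{\arcsin z}{z\sqrt{1-z^2}}\ge(1-z^2)^{-1/2},\qquad
|\partial_y^2\Lambda_\lambda|\lesssim(1-z^2)^{-3/2},
\]
and $1-z^2\asymp\sigma+b+(\phi-\phi')^2$. Integrating over $\phi$ and $\phi'$ gives, for $b>0$ and uniformly in $\lambda$,
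\[
-M'(b)\gtrsim\log\frac4{\sigma+b},\qquad|M''(b)|\lesssim\frac1{\sigma+b}.
\]
For fixed $K$ and $0\le b\le K\tau^2$, it follows that
\[
|M(b)-M(0)-bM'(\tau^2)|\lesssim\int_0^{K\tau^2}\Big|\log\frac{\sigma+x}{\sigma+\tau^2}\Big|\,dx
\lesssim\frac{\tau^4}{\sigma+\tau^2}\lesssim\frac{\tau^2|M'(\tau^2)|}{\log(1/\tau)}.
\]
The middle bound follows by treating $\sigma\le\tau^2$ and $\sigma>\tau^2$ separately. The last uses $x\log(4/x)\ge\tau^2\log(4/\tau^2)$ for $\tau^2\le x\le2$ and small $\tau$. Since $\sum w_l=0$, we obtain
\[
\sum_{l,l'}w_lw_{l'}M(b_{ll'})=\tau^2M'(\tau^2)\{A/4+o(1)\}\qquad(\tau\to0),
\]
uniformly in $\lambda$. Fix $\tau$ so that this is negative for all $\lambda\in[0,1]$.

The function $\Lambda_\lambda(\theta)$ is continuous on $[0,1]\times[0,\pi]$. The inequality therefore persists, for all $\lambda$, when the integrals are replaced by Riemann sums over a fine uniform grid. Take $v_0$ and the directions $v(\phi,l)$ with $\phi$ in the grid, and give $v(\phi,l)$ the weight $w_l$. These directions are distinct, their mutual angles are at most $2\pi/3$, and both conditions in (\ref{eq:cancel}) hold.

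\paragraph{Step 2: fans.}
Let $\eta$ be given by Theorem 3 for this array. We must find arbitrarily short $\eta$-fans at $p$. At the apex of a cone, the rays themselves will do.

In a CAT($\kappa$) space, geodesic directions are dense, so we can choose geodesics from $p$ whose angles are as close to $\theta_{ij}$ as we wish. Comparison angles converge to these angles as $s,t\to0$ \citep[Proposition II.3.1]{bh}. This gives (F2) for small $a$. Both convexity inequalities in (F1) hold in a small ball of the surface of constant curvature $\kappa$. Triangle comparison transfers them to $\Psi$.

In an orbit space, let $\gamma_v$ be the image of the straight line or great circle that leaves $p$ in a unit direction $v\in N_p$. Near $p$ it realizes the distance to the orbit of $p$, so it is isometric on a short interval. We claim that for almost every pair $(v,v')$,
\begin{equation}\label{eq:orbit}
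d(\gamma_v(s),\gamma_{v'}(t))^2=s^2+t^2-2st\cos\theta+s^2t^2Q(s,t),\qquad\cos\theta=\max_{k\in H_p}\langle v,kv'\rangle,
\end{equation}
for small $s,t\ge0$, where $Q$ is smooth near $(0,0)$.

For small $x,x'\in N_p$, every maximizer $k\in H$ of $\langle p+x,k(p+x')\rangle$ is close to $H_p$. The maximum therefore equals $\max_{k\in H_p}\Phi(x,kx')$, where
\[
\Phi(x,x')=\max_X\langle p+x,e^X(p+x')\rangle.
\]
Here $X$ ranges over a small ball in a complement of the Lie algebra of $H_p$ in that of $H$. At $x=x'=0$, the maximum at $X=0$ is nondegenerate, with Hessian $-|Xp|^2$. So $\Phi$ is smooth near $(0,0)$. Since $x$ and $x'$ are normal to the orbit, the derivative in $X$ at $X=0$ is $\langle x,Xx'\rangle$. Hence
\[
\Phi(x,x')=\langle p+x,p+x'\rangle+O(|x|^2|x'|^2).
\]
For $u$ in the compact manifold $H_pv'$, it follows that
\[
\Phi(sv,tu)=|p|^2+s\langle p,v\rangle+t\langle p,v'\rangle+st\{\langle v,u\rangle+stQ_1(s,t,u)\},
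\]
with $Q_1$ smooth.

For almost every $v$, the function $\langle v,\cdot\rangle$ on $H_pv'$ has nondegenerate critical points, by Sard's theorem. It also has a unique maximizer for almost every $v$, because a support function is differentiable almost everywhere. For such $v$, the maximum over $u$ of the expression in braces is smooth in $(s,t)$, and equals $\cos\theta$ when $st=0$. This proves (\ref{eq:orbit}) in the Euclidean case.

On the sphere, write the great circle as $\cos s\,(p+v\tan s)$. The same calculation gives
\[
\cos d=\cos s\cos t+\sin s\sin t\cos\theta+s^2t^2Q_2(s,t),
\]
with $Q_2$ smooth. Now $d^2$ is a smooth function of $\cos d$ near $d=0$, and $d^2-(s^2+t^2-2st\cos\theta)$ vanishes to second order on both axes. This proves (\ref{eq:orbit}) again.

By Fubini's theorem, we can perturb the directions from Step 1 as little as we wish so that (\ref{eq:orbit}) holds for all distinct pairs, with $0<\theta<\pi$. Then (F2) holds for small $a$. Writing $P$ for the right side of (\ref{eq:orbit}), we have
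\[
\partial_s^2P=2+O(t^2),\qquad 2P\,\partial_s^2P-(\partial_sP)^2=t^2\{4\sin^2\theta+O((s+t)^2)\}.
\]
Thus $P-s^2/2$ and $\sqrt P$ are convex in $s$ for small $a$, which is (F1). Theorem 3 now applies. \done

\noindent\emph{Remark.} In a CAT($\kappa$) space, the directions of the fan may be taken from any dense set of geodesic directions. In an orbit space, they may be taken from any set of full measure. In both cases $\nu$ has no atom at $p$.

\subsection*{Appendix C: Proof of Theorem 5}

By scaling and (K2), $e^{-d_C^2}$ is positive definite on the cone $C$ exactly when $C$ is Hilbertian. In that case $\R^k\times C$ is Hilbertian, and (K3) and (K1) apply. Otherwise Theorem 4 applies for $k\ge2$. This settles (b), and it remains to treat $\R\times C$.

\paragraph{The Laplacian kernel is positive definite.}
We work with a smoothed logarithm of the distance. The use of the logarithm is suggested by the theory of $L_0$ for normed spaces \citep{kkyy,koldobsky09}.

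For two points of $\R\times C$, let $z$ be the difference of their real coordinates and let $x$ be their distance in $C$. Thus $d^2=z^2+x^2$. For $u\in\R$, define the kernels
\[
\psi_u=\tfrac12\log\{z^2+(e^u+x)^2\}-u,\qquad
b_u=1+\partial_u\psi_u=e^u\int_0^\infty e^{-\xi(e^u+x)}\cos(\xi z)\,d\xi.
\]
By scaling, $e^{-\xi d_C}$ is positive definite for all $\xi>0$. Hence $b_u$ is positive definite, and $\psi_u=\int_u^\infty(1-b_v)\,dv$ is negative definite. Also $0<b_u\le1$. With $t=\log d$, the identity $e^{2\psi_u}=1+2xe^{-u}+d^2e^{-2u}$ gives
\begin{equation}\label{eq:psi}
0\le\psi_u-(t-u)_+\le e^{-|t-u|},
\end{equation}
where all terms are zero if $d=0$.

For a bounded kernel $f$, let $\mathcal L(f)$ be the value of $\mu_U$ for the pair $(f,h)$. This is integration against a finite signed measure, and it is nonnegative when $f$ is continuous and positive definite. Suppose that $\mathcal L$ vanishes on all distance-based kernels. For $s>0$,
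\[
Z(u,s):=\mathcal L(e^{-s\psi_u})=\mathcal L\big(e^{-s\psi_u}-e^{-s(t-u)_+}\big).
\]
By (\ref{eq:psi}), the last kernel is $O(e^{-|t-u|/2})$ for complex $|s|\le1/2$. Thus $Z(u,s)=\sum_jZ_j(u)s^j$ is analytic for $|s|<1/2$. Dominated convergence and Cauchy's estimates show that $Z_j(u)\to0$ as $u\to\pm\infty$. For $s>0$ we also have
\[
\partial_u\{e^{-su}Z(u,s)\}=-se^{-su}\mathcal L(b_ue^{-s\psi_u})\le0,
\]
since a product of positive definite kernels is positive definite.

Suppose that $j$ is the first index with $Z_j\not\equiv0$. Then $Z_j(u)=\lim_{s\downarrow0}s^{-j}e^{-su}Z(u,s)$ is nonincreasing in $u$. It tends to zero at both ends, which is a contradiction. Hence $\mathcal L(e^{-\psi_0/4})=0$.

By (K2), $\sqrt{\psi_0}$ is a Hilbertian metric. It gives the same topology as $d$, because $\frac12\log(1+d^2)\le\psi_0\le\log(1+d)$. By (K3) the kernel $e^{-\psi_0/4}$ is strongly positive definite, and (K1) yields $G\Perp Y$. Taking $Y$ binary and $h(y,y')=1_{\{y=y'\}}$ shows that no blind model exists.

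\paragraph{The Laplacian kernel is not positive definite.}
Choose finitely supported real measures $\sigma_+$ and $\sigma_-$ on $C$ such that $\iint e^{-d_C}d\sigma_\pm d\sigma_\pm$ has sign $\pm$. For $\sigma_+$ we may take a point mass. Let $\mathcal D_s$ denote the image of a measure under dilation by $e^s$. Put $\rho_\pm=\int\beta(s)\,\mathcal D_s\sigma_\pm\,ds$, where $\beta$ is a smooth probability density supported so close to 0 that the two signs are unchanged. Define
\[
F_\pm(t)=e^t\exp(-e^{2t}/4)\iint\exp(-e^{-2t}d_C^2)\,d\rho_\pm\,d\rho_\pm.
\]
Then $|F_\pm(t)|\lesssim e^{-|t|}$. The identity $\int_0^\infty e^{-r^2/4-x^2/r^2}dr=\sqrt\pi\,e^{-x}$ gives $\int F_+>0>\int F_-$.

Let $E(u)=1/\cosh(\delta u)$. Since $|E(u-t)/E(u)-1|\le e^{\delta|t|}-1$, we have $F_\pm*E=\{\int F_\pm+O(\delta)\}E$. For small $\delta>0$ we may therefore define
\[
\alpha_+=(-F_-*E)^{1/2},\qquad\alpha_-=(F_+*E)^{1/2}.
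\]
These functions are positive, and $\alpha_\pm+|\alpha_\pm'|\lesssim E^{1/2}$.

Put $\iota_-=1$ and $\iota_+(\xi)=i\,\mathrm{sgn}\,\xi$. Let $v_\pm(\cdot,s)$ be the real function with Fourier transform
\[
\iota_\pm(\xi)\,\alpha_\pm(-\log|\xi|)\,\beta(s+\log|\xi|).
\]
This transform meets a bounded number of dyadic blocks, so (\ref{eq:sob}) gives $\|v_\pm(\cdot,s)\|_1\lesssim E(s)^{1/2}$. The measures $v_\pm(z,s)\,dz\,ds\,d\sigma_\pm(c)$ are therefore finite. Let $\nu$ be the sum of their images under $(z,s,c)\mapsto(z,e^sc)$.

At a frequency with $|\xi|=e^{-u}$, the Fourier transform of $\nu$ in the real coordinate is the measure
\[
\alpha_-(u)\,\mathcal D_u\rho_-+i\,\mathrm{sgn}(\xi)\,\alpha_+(u)\,\mathcal D_u\rho_+
\]
on $C$. In particular $\nu\ne0$. Its real and imaginary parts give no cross term in the Hermitian form of a real symmetric kernel. Using $e^{-z^2/r^2}=\frac r{2\sqrt\pi}\int e^{-r^2\xi^2/4+i\xi z}d\xi$ with $r=e^t$, we obtain
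\[
\sqrt\pi\iint e^{-d^2/r^2}d\nu\,d\nu=(F_+*\alpha_+^2+F_-*\alpha_-^2)(t)=(F_-*F_+*E-F_+*F_-*E)(t)=0.
\]
This holds for every $r>0$. By uniqueness of Laplace transforms, the image of $\nu\otimes\nu$ under $d$ is zero. Hence $\R\times C$ is blind. \done

\end{document}
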